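# Distributed Nash Equilibrium Seeking at the Optimal Exponential Rate for Strongly Monotone Multi-Cluster Games with Unknown Linear High-Order Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strongly monotone multi-cluster games with Lipschitz gradients over a fixed strongly connected digraph. Deng and Liu gave an exponentially convergent algorithm for players that are known integrator chains with measured states. Here the players form an unknown, strictly proper linear system of unknown order with constant disturbances. It may be unstable, non-minimum-phase and physically coupled, and each player measures only its own decision. We assume stabilizability, detectability and a rank condition, all of which are necessary. We prove that a single non-adaptive distributed algorithm, with one scalar stabilizing state per player, reaches the Nash equilibrium in every such instance. The state converges at every rate below that of the slowest uncontrollable or unobservable mode, and not even a centralized controller that knows the model can exceed this limit. The gains are time-varying and unbounded, but may grow arbitrarily slowly. If the dynamics and the graph lie in a known compact set and the game constants are known, periodic gains give uniform global exponential stability. The gains need a common clock, and their existence is proved without an estimate of their size in the periodic case.

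## I. Introduction

In a multi-cluster game, the members of a cluster jointly minimize the sum of their costs, while the clusters compete. Distributed optimization and noncooperative games are the two extreme cases. Equilibrium seeking algorithms for players without dynamics can be found in [1]–[4].

Deng and Liu [5] introduced high-order players into this problem. Their main result, [5, Theorem 2], states global exponential convergence for players $x_i^{(n)}=u_i$. The order $n$ is common and known, and all derivatives are fed back. The network and the subgraph of each cluster are undirected and connected, and the gains depend on constants of the game and the network.

Later work has enlarged the class of dynamics. Multi-cluster games of second-order nonlinear players are treated in [6]. For games without clusters, output feedback for high-order nonlinear players appears in [7], and structured classes of uncertain systems appear in [8]–[10]. Nussbaum gains are used in [11] for first- and second-order players with unknown control directions. General linear players with a known nominal model are studied in [12], [13]. The closest recent result is [14], which allows unknown system matrices. Its linear design needs quadratic costs, physically decoupled players, state measurements, offline data and the feasibility of a semidefinite program. To our knowledge, no earlier equilibrium seeking algorithm covers all linear players for which the problem is solvable, or attains their best possible rate without a model.

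Our contributions are the following. They concern strongly monotone games with Lipschitz gradients on fixed strongly connected digraphs.

1. We replace the integrator chains of [5] by any linear system that is stabilizable and detectable and satisfies a rank condition. These conditions are necessary, and the hidden modes impose a limit $\lambda^*$ on the rate at which any controller can make the state converge (Proposition 1).
2. For every compact family of such systems and graphs, and given game constants, one periodic output feedback algorithm is uniformly globally exponentially stable at any prescribed rate below $\lambda^*$ (Theorem 1). Its dimension does not depend on the order of the players. A corollary covers Lipschitz nonlinear players of a known common order with unknown control directions.
3. Without any bound on the order, the matrices, the graph weights or the game constants, one algorithm with slowly growing gains attains every rate below $\lambda^*$ on every instance (Theorem 2). For the players of [5], it converges faster than every exponential.

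Several ideas come from control theory. Unknown linear plants can be stabilized by a nonlinear search through candidate controllers [15], [16]; our algorithm performs no search. The use of periodic gains for robust and low-order control goes back to [17], [18]. Miller [19] showed that one linear periodic controller can serve a compact set of minimal single-input single-output plants of fixed order. We take from that work the idea of letting the plant generate polynomials in its own Markov parameters. We implement it by Lie saturation [20] and the polynomial approximation method of ensemble control [21]. The new steps are Lemmas 5 and 6. They handle non-minimal plants at a plant-dependent rate, with one scalar state per player and over an unknown digraph.

The gains are obtained by an approximation argument, so they and the transients may be very large. We do not treat the switching networks of [9] or the constraints and dynamic disturbances of [14].

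Section II formulates the problem, Section III gives the algorithm and its analysis, Section IV contains examples, and Section V concludes.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, $\mathrm{col}$ stacks its arguments, $H^\dagger$ is the Moore–Penrose inverse, and $[Z,Z']=ZZ'-Z'Z$.

## II. Preliminaries and Formulation

### A. Preliminaries

A digraph on $\mathcal V=\{1,\dots,m\}$, $m\ge2$, has an adjacency matrix $\mathcal A=[a_{ik}]$ with $a_{ik}\ge0$ and $a_{ii}=0$. Vertex $i$ receives from $k$ when $a_{ik}>0$. Let $L_k$ be the Laplacian $\mathrm{diag}(\mathcal A1_m)-\mathcal A$ with row and column $k$ deleted. If the digraph is strongly connected, every $-L_k$ is Hurwitz.

We use the product formulas
$$
e^{Z+Z'}=\lim_{k\to\infty}\big(e^{Z/k}e^{Z'/k}\big)^k,\qquad
e^{[Z,Z']}=\lim_{k\to\infty}\big(e^{Z/k}e^{Z'/k}e^{-Z/k}e^{-Z'/k}\big)^{k^2}, \tag{1}
$$
which hold uniformly on bounded sets of matrices. If $Z$ has size at most $\nu$ and its eigenvalues have real parts at most $-a$, then [24]
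$$
\|e^{Zt}\|\le e^{-at}\sum_{l=0}^{\nu-1}\frac{(2\|Z\|t)^l}{l!},\qquad t\ge0. \tag{2}
$$

### B. Problem Formulation

The players are partitioned into clusters $\mathcal V_1,\dots,\mathcal V_N$ of sizes $n_1,\dots,n_N$, and they know this partition. Player $i\in\mathcal V_j$ has a decision $x_i\in\mathbb R^q$ and a continuously differentiable cost $f_i(x_i,x^{-j})$, where $x^{-j}$ collects the decisions outside cluster $j$. As in [5], cluster $j$ solves
$$
\min\ \sum_{i\in\mathcal V_j}f_i(x_i,x^{-j})\qquad\text{s.t. } x_i=x_k\ \text{ for all } i,k\in\mathcal V_j. \tag{3}
$$

**Definition 1.** A feasible profile is a Nash equilibrium if no cluster can lower its cost in (3) by a feasible change of its own decisions.

For $z=\mathrm{col}(z^1,\dots,z^N)\in\mathbb R^{Nq}$, let $\mathbf x(z)$ be the profile in which all members of cluster $j$ play $z^j$. For $i\in\mathcal V_j$ put
$$
g_i(x_i,z)=\nabla_{x_i}f_i\big(x_i,\mathbf x(z)^{-j}\big),\qquad \Phi^j(z)=\sum_{i\in\mathcal V_j}g_i(z^j,z),\qquad \Phi=\mathrm{col}(\Phi^1,\dots,\Phi^N).
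$$

**Assumption 1.** The communication digraph is strongly connected.

**Assumption 2.** For some $\omega,\theta>0$, every $g_i$ is $\theta$-Lipschitz, and $(z-z')^T(\Phi(z)-\Phi(z'))\ge\omega\|z-z'\|^2$ for all $z,z'$.

Both assumptions follow from those of [5]. There the stacked gradient $F$ of all players is Lipschitz and strongly monotone on $\mathbb R^{mq}$, and
$$
(z-z')^T(\Phi(z)-\Phi(z'))=(\mathbf x(z)-\mathbf x(z'))^T\big(F(\mathbf x(z))-F(\mathbf x(z'))\big).
$$
We need neither convexity of the individual costs nor connectivity inside a cluster.

**Lemma 1.** Under Assumption 2, $\Phi$ has exactly one zero $z^*$, and $x^*=\mathbf x(z^*)$ is the unique Nash equilibrium.

*Proof:* A continuous strongly monotone map has exactly one zero [25, Theorem 2.3.3]. As a function of $z^j$, the cost of cluster $j$ has the monotone gradient $\Phi^j$. It is therefore convex, and is minimized exactly where $\Phi^j=0$. $\square$

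The players have the joint dynamics
$$
\dot\xi=A\xi+\sum_{i=1}^mB_iu_i+d,\qquad x=\mathrm{col}(x_1,\dots,x_m)=C\xi+d_0. \tag{4}
$$
Here $\xi\in\mathbb R^\nu$, the input $u_i\in\mathbb R^{p_i}$ belongs to player $i$, and $d,d_0$ are unknown constants. Player $i$ measures only $x_i$. Write $B=[B_1\ \cdots\ B_m]$ and $u=\mathrm{col}(u_1,\dots,u_m)$.

A number $\mu\in\mathbb C$ is a *hidden mode* if $[A-\mu I\ \ B]$ or $\mathrm{col}(A-\mu I,C)$ has rank less than $\nu$. Define
$$
\lambda^*=\min\{-\mathrm{Re}\,\mu:\ \mu\text{ is a hidden mode}\},
$$
with $\lambda^*=\infty$ if there is none.

**Assumption 3.** $\lambda^*>0$, and $S=\begin{bmatrix}A&B\\C&0\end{bmatrix}$ has full row rank.

This is the classical condition for set-point regulation of a known plant [22]. The players of [5] satisfy it with $\lambda^*=\infty$. We include the standard argument for its necessity, which also gives the limit on the rate.

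**Proposition 1.** Consider any deterministic causal controller that generates $u$ from $x$. It may be centralized and may know $(A,B,C)$ and the game. Suppose that for all $\xi(0),d,d_0$ the closed loop has a unique solution, along which $\xi(t)$ converges and $x(t)\to x^*$. Then Assumption 3 holds. If moreover $\xi(t)-\xi(\infty)=O(e^{-\lambda t})$ along all solutions, then $\lambda\le\lambda^*$.

*Proof:* Let $\mu$ be a hidden mode and put $\phi(t)=\int_0^te^{\mu s}ds$. There are two cases.

- A row $v\ne0$ satisfies $vA=\mu v$ and $vB=0$. Take $\xi(0)=0$ and $d$ with $vd\ne0$. Then $v\xi(t)=(vd)\phi(t)$.
- A column $v\neq0$ satisfies $Av=\mu v$ and $Cv=0$. Adding the real or imaginary part of $v$ to $d$ leaves $x$ and $u$ unchanged, and adds the corresponding part of $v\phi(t)$ to $\xi(t)$.

In both cases $\phi$ must converge, so $\mathrm{Re}\,\mu<0$. Convergence at rate $\lambda$ requires $\lambda\le-\mathrm{Re}\,\mu$.

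Now suppose that a nonzero real row $[v\ \ v_0]$ annihilates $S$. Then $v\dot\xi=vd+v_0d_0-v_0x$. For suitable $d,d_0$ this has a nonzero limit, which contradicts the convergence of $\xi$. $\square$

Let $\mathcal P$ be the set of all $P=(A,B,C,\mathcal A)$ satisfying Assumptions 1 and 3, topologized as a disjoint union over the order $\nu$. Along a convergent sequence of plants, hidden modes are bounded and their limits are hidden modes. Hence $\lambda^*(P)$ is lower semicontinuous. For each $\nu$, Assumptions 1 and 3 thus define a relatively open subset of a closed set in a Euclidean space. In particular, $\mathcal P$ is an increasing union of countably many compact sets.

## III. Main Results

### A. Distributed Algorithm Design

Player $i\in\mathcal V_j$ keeps a scalar $\eta_i$ and vectors $w_i^1,\dots,w_i^m\in\mathbb R^q$. It estimates the decisions of the clusters by
$$
r_i^l=\frac1{n_l}\sum_{k\in\mathcal V_l}w_i^k,\qquad r_i=\mathrm{col}(r_i^1,\dots,r_i^N),
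$$
and runs
$$
\dot u_i=b_i(t)\eta_i, \tag{5a}
$$
$$
\dot\eta_i=\alpha_i(t)\eta_i+\beta_i(t)\sum_{k}a_{ik}\eta_k+c_i(t)^T(x_i-r_i^j), \tag{5b}
$$
$$
\dot w_i^i=-\gamma(t)\big(w_i^i-r_i^j+n_jg_i(x_i,r_i)\big), \tag{5c}
$$
$$
\dot w_i^k=-\kappa(t)\sum_la_{il}(w_i^k-w_l^k),\qquad k\ne i. \tag{5d}
$$
The initial values are arbitrary. The gains $b_i\in\mathbb R^{p_i}$, $c_i\in\mathbb R^q$ and $\alpha_i,\beta_i,\gamma,\kappa\in\mathbb R$ are collected in a vector $\sigma(t)$, called the *schedule*. It is fixed in advance and is piecewise constant, with finitely many jumps on bounded intervals. By Assumption 2, solutions of (4), (5) exist for all $t\ge0$ and are unique.

**Remark 1.** Equations (5a) and (5b) make $x_i$ follow $r_i^j$ and replace the state feedback of [5]. Equation (5c) is arranged so that the cluster averages of the $w_i^i$ perform gradient play. Equation (5d) is the leader-following estimator used in [23] and [5]. As in [5], the gradient is evaluated at the player's actual decision and at estimates of the other decisions. Each player transmits $mq+1$ numbers.

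### B. Convergence Analysis

For $k\in\mathcal V_j$ let $w^{k*}=z^{j*}-n_jg_k(z^{j*},z^*)$. Since $\Phi(z^*)=0$, these vectors average to $z^{j*}$ over $\mathcal V_j$. Define
$$
\zeta=A\xi+Bu+d,\qquad e_i=x_i-r_i^j\ \ (i\in\mathcal V_j),\qquad W=\mathrm{col}(w_i^k-w^{k*})_{i,k},
$$
and $X=\mathrm{col}(\zeta,e,\eta,W)$. Then $x-x^*=e+\Gamma W$ for a matrix $\Gamma$ determined by the partition. The closed loop becomes
$$
\begin{aligned}
\dot\zeta&=A\zeta+\textstyle\sum_iB_ib_i\eta_i, &\qquad \dot e&=C\zeta-\Gamma\dot W,\\
\dot\eta_i&=\alpha_i\eta_i+\beta_i\textstyle\sum_ka_{ik}\eta_k+c_i^Te_i, &\qquad \dot W&=\gamma G_1(W,e)+\kappa G_2W,
\end{aligned} \tag{6}
$$
where $G_1$ comes from (5c) and $G_2$ from (5d). The map $G_1$ is Lipschitz and $G_1(0,0)=0$.

**Lemma 2.** Under Assumptions 1–3, the closed-loop states with $X=0$ form a nonempty affine set of equilibria, on which $x=x^*$. This set is a single point if $S$ is square. The distance to it is bounded above and below by positive multiples of $\|X\|$, uniformly on compact subsets of $\mathcal P$.

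*Proof:* At $X=0$ the right sides of the differential equations (4), (5) vanish, and $x=x^*$. The map $(\xi,u,\eta,w)\mapsto X$ is affine. Its linear part is block triangular with diagonal blocks $S,I,I$. It therefore has full row rank, and it depends continuously on $P$. $\square$

For Lemmas 3–6, fix $\omega,\theta>0$, a compact set $K\subset\mathcal P$, and a continuous function $\lambda$ on $K$ with
$$
0<\lambda(P)<\lambda^*(P). \tag{7}
$$
Only finitely many orders occur in $K$. We raise them to a common order $\nu$ by replacing $(A,B,C)$ with $(\mathrm{diag}(A,-aI),\mathrm{col}(B,0),[C\ \ 0])$, where $a>\max_K\lambda$. This preserves (7) and Assumption 3. The original solutions of (6) are those whose added coordinates vanish. From now on, matrices are regarded as continuous functions on $K$.

The first lemma concerns the game part of the algorithm.

**Lemma 3.** There are $\kappa_0,\varrho>0$ and a continuous positive definite matrix function $Y_0$ on $K$ such that $G(W,e)=G_1(W,e)+\kappa_0G_2W$ satisfies
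$$
2W^TY_0G(W,0)\le-\varrho\,W^TY_0W
$$
for all $P\in K$ and all games with constants $\omega,\theta$.

*Proof:* For $i\in\mathcal V_j$ and $k\neq i$ put
$$
\tilde z^j=\frac1{n_j}\sum_{l\in\mathcal V_j}(w_l^l-w^{l*}),\qquad y_i=w_i^i-w^{i*}-\tilde z^j,\qquad \varepsilon_i^k=w_i^k-w_k^k .
$$
The map $W\mapsto(\tilde z,y,\varepsilon)$ is linear and injective. With $z=z^*+\tilde z$ we have $r_i=z+O(\|\varepsilon\|)$. For $e=0$, the bracket in (5c) therefore equals
$$
y_i+n_j\big(g_i(z^j,z)-g_i(z^{j*},z^*)\big)+O(\|\varepsilon\|).
$$
The $y_i$ sum to zero in each cluster. Hence, along $\dot W=G(W,0)$,
$$
\dot{\tilde z}=-\Phi(z)+O(\|\varepsilon\|),\qquad \dot y=-y+O(\|\tilde z\|+\|\varepsilon\|),
$$
$$
\dot\varepsilon=-\kappa_0\hat L\varepsilon+O(\|\tilde z\|+\|y\|+\|\varepsilon\|),
$$
where $\hat L=\mathrm{diag}(L_1,\dots,L_m)\otimes I_q$. The implied constants depend only on $m$ and $\theta$.

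Let $Y$ solve $\hat L^TY+Y\hat L=I$. It is positive definite and continuous on $K$. For $\delta\in(0,1]$ define $Y_0$ by $W^TY_0W=\|\tilde z\|^2+\delta\|y\|^2+\varepsilon^TY\varepsilon$. The derivative of this form is at most
$$
-2\omega\|\tilde z\|^2-2\delta\|y\|^2-\kappa_0\|\varepsilon\|^2+\bar c\,\delta\|y\|\|\tilde z\|+\bar c\,\|\varepsilon\|\big(\|\tilde z\|+\|y\|+\|\varepsilon\|\big),
$$
with $\bar c$ independent of $\delta$ and $\kappa_0$. Choose $\delta\le4\omega/\bar c^2$, so that the fourth term is at most $\delta\|y\|^2+\omega\|\tilde z\|^2$. By Young's inequality, the expression is then uniformly negative definite for large $\kappa_0$. $\square$

We next determine what (5a) and (5b) can do while $\gamma=\kappa=0$. In that case $W$ is constant, and $\mathrm{col}(\zeta,e,\eta)$ obeys a linear equation with matrix $D+U$, where
$$
D=\mathrm{diag}(\bar A,0_{m\times m}),\qquad \bar A=\begin{bmatrix}A&0\\C&0\end{bmatrix},
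$$
and $U$ is linear in the gains $b_i,c_i,\alpha_i,\beta_i$. Let $\mathcal U$ be the vector space of matrix functions $U$ on $K$ that arise from constant gains. The gains themselves do not depend on $P$.

All closures and limits of functions on $K$ are taken in the supremum norm. For $\tau>0$, let $\mathcal T_\tau$ be the closure of the set of products
$$
e^{t_k(D+U_k)}\cdots e^{t_1(D+U_1)},\qquad U_l\in\mathcal U,\quad t_l>0,\quad \textstyle\sum_lt_l=\tau. \tag{8}
$$
Thus each element of $\mathcal T_\tau$ can be approximated, for all $P\in K$ at once, by the transition matrix of one schedule of length $\tau$. Let $\mathcal I$ be the set of limits of sequences $T_k\in\mathcal T_{\tau_k}$ with $\tau_k\to0$, and put
$$
\mathfrak g=\{Z:\ e^{sZ}\in\mathcal I\text{ for all }s\in\mathbb R\}.
$$
The next lemma is the Lie saturation argument [20], carried out uniformly on $K$.

**Lemma 4.**

(i) $\mathfrak g$ is a closed real Lie algebra containing $\mathcal U$.

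(ii) If $Z\in\mathfrak g$ and $Z^2=ZDZ=0$, then $[D,Z]\in\mathfrak g$.

(iii) If $Z\in\mathfrak g$ and $\tau>0$, then $e^{\tau(D+Z)}\in\mathcal T_\tau$.

*Proof:* Concatenation gives $\mathcal T_\tau\mathcal T_{\tau'}\subset\mathcal T_{\tau+\tau'}$, so $\mathcal I$ is closed under products. A diagonal argument shows that $\mathcal I$ is closed. By (1), $\mathfrak g$ is a closed Lie algebra. It contains $\mathcal U$ because $e^{\tau(D+sU/\tau)}\to e^{sU}$ as $\tau\to0$. This proves (i).

Let $T=\lim T_k\in\mathcal I$, and let $T'$ be a product (8). Shortening one factor of $T'$ by $\tau_k$ gives $T_k'\in\mathcal T_{\tau-\tau_k}$ with $T'_k\to T'$. Both $T_kT_k'$ and $T_k'T_k$ lie in $\mathcal T_\tau$. Taking limits and closures, we obtain
$$
\mathcal I\,\mathcal T_\tau\subset\mathcal T_\tau,\qquad \mathcal T_\tau\,\mathcal I\subset\mathcal T_\tau. \tag{9}
$$

Under the hypotheses of (ii), $e^{-aZ}De^{aZ}=D+a[D,Z]$. Taking $a=s/\tau$ and using (9),
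$$
e^{\tau D+s[D,Z]}=e^{-aZ}e^{\tau D}e^{aZ}\in\mathcal T_\tau .
$$
Letting $\tau\to0$ proves (ii). Finally, $(e^{\tau D/k}e^{\tau Z/k})^k\in\mathcal T_\tau$ by (9), so (iii) follows from (1). $\square$

For $i\ne k$, let $\pi_{ik}$ be the sum of the products $a_{i_1i_0}a_{i_2i_1}\cdots a_{i_si_{s-1}}$ over all sequences $k=i_0,\dots,i_s=i$ of distinct vertices. Let $\pi_{ii}=1$. These functions are continuous, and they are positive by Assumption 1. Put $\bar\nu=\nu+mq$ and
$$
\tilde B=[\pi_{11}B_1\ \cdots\ \pi_{m1}B_m],\qquad \Delta=\mathrm{diag}(\pi_{11}I_q,\dots,\pi_{1m}I_q),
$$
$$
R=[\tilde B\ \ A\tilde B\ \cdots\ A^{\bar\nu-1}\tilde B],\qquad \mathcal O=\mathrm{col}(\Delta C,\Delta CA,\dots,\Delta CA^{\nu-1}),\qquad H=\mathcal OR .
$$
The range $\mathcal R$ of $R$ is the controllable subspace of (4), and the kernel $\mathcal N$ of $\mathcal O$ is the unobservable subspace. The next lemma moves the spectrum by means of a continuous function of the Hankel matrix $H$, although the rank of $H$ may vary over $K$.

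**Lemma 5.** There is a continuous matrix function $Q$ on $H(K)$ such that, with $A_Q=A-R\,Q(H)\,\mathcal O$, the matrix $A_Q+\lambda(P)I$ is Hurwitz for every $P\in K$.

*Proof:* For any $Q$, the matrix $A_Q$ leaves $\mathcal R\cap\mathcal N$ and $\mathcal R$ invariant. It acts as $A$ does on $\mathcal R\cap\mathcal N$ and on $\mathbb R^\nu/\mathcal R$. The eigenvalues on these two spaces are hidden modes, so by (7) their real parts are less than $-\lambda(P)$.

The remaining eigenvalues are those on $\mathcal R/(\mathcal R\cap\mathcal N)$, a space of dimension $\operatorname{rank}H$. Since $\mathcal O(RH^\dagger\mathcal O)R=HH^\dagger H=\mathcal OR$, the matrix $RH^\dagger\mathcal O$ induces the identity on this quotient. Adding $sH^\dagger$ to $Q(H)$ therefore shifts these eigenvalues by $-s$ and fixes the others.

Call $P$ *good* for $Q$ if $A_Q+\lambda(P)I$ is Hurwitz, and *bad* otherwise. Let $\mathcal H_k$ be the compact set of matrices of rank at most $k$ in $H(K)$. We construct by induction a continuous $Q_k$ for which every $P$ with $H(P)\in\mathcal H_k$ is good. For $k=0$ take $Q_0=0$.

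Given $Q_k$, its bad points form a compact set. The image $\mathcal B$ of that set under $H$ is compact and disjoint from $\mathcal H_k$. Choose a continuous $\rho:H(K)\to[0,1]$ that equals $1$ on $\mathcal B$ and vanishes near $\mathcal H_k$. The pseudoinverse is continuous on matrices of constant rank, so $\rho(H)H^\dagger$ is continuous on $\mathcal H_{k+1}$. By Tietze's theorem it has a continuous extension $Q'$ to $H(K)$. Put
$$
Q_{k+1}=Q_k+sQ',\qquad s>\max_K\big(\|A_{Q_k}\|+\lambda\big).
$$
If $H(P)\in\mathcal H_{k+1}$, the eigenvalues on the quotient move left by $s\rho(H(P))$. A good point stays good. A bad point has $\rho=1$ and becomes good. This completes the induction, and we take $Q=Q_\nu$. $\square$

The correction in Lemma 5 depends on the unknown plant. We now show that it nevertheless belongs to $\mathfrak g$. Let $E_{ik}$ be the matrix whose only nonzero entry is a $1$ in the row of $\eta_i$ and the column of $\eta_k$.

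**Lemma 6.** For all $k_1,k_2\in\mathbb R$ there is $Z\in\mathfrak g$ with
$$
D+Z=\begin{bmatrix}A_Q&0&0\\C_Q&-k_1I&0\\0&0&-k_2I\end{bmatrix}+\chi E_{11}. \tag{10}
$$
Here $C_Q$ is continuous on $K$ and independent of $k_1,k_2$, and the scalar function $\chi$ is continuous on $K$ and independent of $k_2$.

*Proof:* For a column function $v$ of length $\bar\nu$, let $v^{[i]}$ be the matrix that has $v$ in the rows of $(\zeta,e)$ and the column of $\eta_i$, and zeros elsewhere. For a row function $c$, let $c_{[i]}$ have $c$ in the row of $\eta_i$ and the columns of $(\zeta,e)$. Define the closed vector spaces
$$
\mathfrak v=\{v:v^{[1]}\in\mathfrak g\},\qquad \mathfrak c=\{c:c_{[1]}\in\mathfrak g\}.
$$

*Step 1: Transfer of all inputs and outputs to $\eta_1$.*

The space $\mathcal U$ contains $E_{kk}$ and $\sum_la_{il}E_{il}$. For $k\ne i$ we have $[\sum_la_{il}E_{il},E_{kk}]=a_{ik}E_{ik}$. Also $[E_{il},E_{lk}]=E_{ik}$ for distinct $i,l,k$. Bracketing along paths and summing gives $\pi_{ik}E_{ik}\in\mathfrak g$.

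The space $\mathcal U$ also contains $v^{[i]}$ for each column $v$ of $\mathrm{col}(B_i,0)$, and $c_{[i]}$ for each row $c$ that selects a component of $e_i$. For $i\ne1$,
$$
[v^{[i]},\pi_{i1}E_{i1}]=(\pi_{i1}v)^{[1]},\qquad [\pi_{1i}E_{1i},c_{[i]}]=(\pi_{1i}c)_{[1]} .
$$
So $\mathfrak v$ contains the columns of $\hat B=\mathrm{col}(\tilde B,0)$, and $\mathfrak c$ contains the rows of $\hat C=[0\ \ \Delta]$.

Both $Z=v^{[1]}$ and $Z=c_{[1]}$ satisfy $Z^2=ZDZ=0$. Moreover $[D,v^{[1]}]=(\bar Av)^{[1]}$ and $[D,c_{[1]}]=-(c\bar A)_{[1]}$. By Lemma 4(ii), $\bar A\mathfrak v\subset\mathfrak v$ and $\mathfrak c\bar A\subset\mathfrak c$. Define
$$
\hat R=[\hat B\ \cdots\ \bar A^{\bar\nu-1}\hat B]=\begin{bmatrix}R\\R'\end{bmatrix},\qquad
\hat{\mathcal O}=\mathrm{col}(\hat C,\dots,\hat C\bar A^{\nu})=\begin{bmatrix}0&\Delta\\\mathcal O&0\end{bmatrix}.
$$
The columns of $\hat R$ lie in $\mathfrak v$ and the rows of $\hat{\mathcal O}$ lie in $\mathfrak c$. The matrix $\hat H=\hat{\mathcal O}\hat R$ contains $H$ as a block.

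*Step 2: Multiplication by any continuous function of $\hat H$ preserves $\mathfrak v$.*

Fix $c\in\mathfrak c$. For $v,v'\in\mathfrak v$, direct computation gives
$$
[v^{[1]},c_{[1]}]=\mathrm{diag}(vc,0)-(cv)E_{11}, \tag{11}
$$
$$
\big[[v^{[1]},c_{[1]}],v'^{[1]}\big]=(N_vv')^{[1]},\qquad N_v=(cv)I+vc .
$$
Thus $N_v\mathfrak v\subset\mathfrak v$ for every $v\in\mathfrak v$.

Fix $v\in\mathfrak v$ and put $h=cv$. From $N_vv=2hv$ and $N_v(hv)=2h^2v$ we get $hv,h^2v\in\mathfrak v$. Since $N_{hv}=hN_v$, $N_{h^2v}=h^2N_v$ and $N_v^2=h^2I+3h\,vc$, we have
$$
3N_{h^2v}-N_vN_{hv}=2h^3I .
$$
Hence $h^3\mathfrak v\subset\mathfrak v$. In particular this holds for every entry $h$ of $\hat H$.

The continuous real functions $\rho$ on $\hat H(K)$ with $\rho(\hat H)\mathfrak v\subset\mathfrak v$ form a closed algebra. It contains the constants and the cubes of the coordinates, which separate points. By the Stone–Weierstrass theorem, it contains every continuous function.

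*Step 3: The columns of $J=\mathrm{col}(0,\Delta^{-1})$ lie in $\mathfrak v$.*

Since $S$ has full row rank, so does $[\bar A\ \ \hat B]$. Therefore $\bar A$ induces a surjective, hence invertible, map on $\mathbb R^{\bar\nu}/\operatorname{range}\hat R$. As $\bar AJ=0$, the columns of $J$ lie in the range of $\hat R$ at every $P$. It follows that the columns of the constant matrix $I_0=\mathrm{col}(I,0)=\hat{\mathcal O}J$ lie in the range of $\hat H$.

Fix $H_0\in\hat H(K)$ and put $J_t=e^{\bar At}\hat RH_0^\dagger I_0$. Its columns lie in $\mathfrak v$, because $\mathfrak v$ is closed and $\bar A$-invariant. Also
$$
J_t-J=e^{\bar At}\big(\hat RH_0^\dagger I_0-J\big).
$$
On the fiber $\{P:\hat H(P)=H_0\}$ we have $\hat{\mathcal O}(\hat RH_0^\dagger I_0-J)=H_0H_0^\dagger I_0-I_0=0$. There the columns of $\hat RH_0^\dagger I_0-J$ lie in $\ker\hat{\mathcal O}=\mathcal N\times\{0\}$. This subspace is $\bar A$-invariant, and the eigenvalues of $\bar A$ on it are hidden modes, with real parts at most $-\min_K\lambda<0$. By (2), $J_t\to J$ uniformly on the fiber.

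Given $\epsilon>0$, choose $t$ with $\|J_t-J\|<\epsilon$ on the fiber. The image under $\hat H$ of the compact set $\{P:\|J_t-J\|\ge\epsilon\}$ misses $H_0$. So the strict inequality holds whenever $\hat H(P)$ lies in some neighborhood of $H_0$.

Cover $\hat H(K)$ by finitely many such neighborhoods, and combine the corresponding approximants by a subordinate partition of unity. By Step 2 the result has columns in $\mathfrak v$, and it is within $\epsilon$ of $J$ on all of $K$. The claim follows because $\mathfrak v$ is closed.

*Step 4: Construction of $Z$.*

By Steps 1–3, the matrix
$$
Z_0=-\hat R\,Q(H)\,[\mathcal O\ \ 0]-k_1J\hat C=\begin{bmatrix}-RQ(H)\mathcal O&0\\-R'Q(H)\mathcal O&-k_1I\end{bmatrix}
$$
is a finite sum of products $vc$ with $v\in\mathfrak v$ and $c\in\mathfrak c$. By (11),
$$
Z=\mathrm{diag}(Z_0,0)-(\operatorname{tr}Z_0)E_{11}-k_2\sum_iE_{ii}\in\mathfrak g .
$$
This gives (10) with $C_Q=C-R'Q(H)\mathcal O$ and $\chi=-\operatorname{tr}Z_0$. $\square$

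We can now prove the first main result.

**Theorem 1.** Let $K\subset\mathcal P$ be compact, let $\lambda$ be a continuous function on $K$ satisfying (7), and let $\omega,\theta>0$. There are a periodic schedule and a constant $M\ge1$ with the following property. For every $P\in K$, every game satisfying Assumption 2 with constants $\omega,\theta$, and all $d,d_0$, every solution of (4), (5) satisfies
$$
\|X(t)\|\le Me^{-\lambda(P)(t-t_0)}\|X(t_0)\|,\qquad t\ge t_0\ge0. \tag{12}
$$
In particular, the decisions converge globally and exponentially to the Nash equilibrium.

*Proof:* All constants below are uniform over $K$ and over the games considered.

*Step 1: Stability of an averaged system.*

Take $\kappa_0,\varrho,Y_0$ from Lemma 3 and $Q$ from Lemma 5. By compactness, there is $\delta\in(0,1]$ such that $A'=A_Q+(\lambda+\delta)I$ is Hurwitz on $K$. Let $Y_1$ solve $A'^TY_1+Y_1A'=-I$. Put $\Lambda=1+\max_K\lambda$, $\gamma_0=(2\Lambda+1)/\varrho$, and
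$$
\Psi(X)=\gamma_0\,\mathrm{col}\big(0,-\Gamma G(W,e),0,G(W,e)\big).
$$
This map is Lipschitz and vanishes at $0$. Take $Z$ from Lemma 6, extend $D$ and $Z$ by zero to the coordinates $W$, and define
$$
\bar F(X)=(D+Z)X+\Psi(X),\qquad V(X)=W^TY_0W+\zeta^TY_1\zeta+\|e\|^2+\|\eta\|^2 .
$$
The form $V$ is uniformly equivalent to $\|X\|^2$. By Lemma 3 and (10),
$$
\begin{aligned}
\nabla V^T\bar F\le{}&-(2\Lambda+1)W^TY_0W-2(\lambda+\delta)\zeta^TY_1\zeta-\|\zeta\|^2-2k_1\|e\|^2\\
&-2(k_2-|\chi|)\|\eta\|^2+\bar c\,\|e\|\big(\|W\|+\|\zeta\|+\|e\|\big),
\end{aligned}
$$
with $\bar c$ independent of $k_1,k_2$. For large $k_1$, the last term is at most $W^TY_0W+\|\zeta\|^2+2(k_1-\Lambda)\|e\|^2$. Fix such a $k_1$, and then take $k_2=\Lambda+\max_K|\chi|$. This gives
$$
\nabla V^T\bar F\le-2(\lambda+\delta)V. \tag{13}
$$

*Step 2: Realization by a periodic schedule.*

For $\tau\in(0,1]$, define a schedule of period $2\tau$ as follows.

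On $[0,\tau)$, set $\gamma=2\gamma_0$ and $\kappa=2\gamma_0\kappa_0$, and let the other gains vanish. Then (6) reads $\dot X=DX+2\Psi(X)$. This field is Lipschitz, vanishes at $0$ and does not depend on $\tau$. Hence
$$
X(\tau)=X(0)+\tau\big(DX(0)+2\Psi(X(0))\big)+O(\tau^2\|X(0)\|).
$$

On $[\tau,2\tau)$, set $\gamma=\kappa=0$. By Lemma 4(iii), the other gains can be chosen so that the transition matrix is within $\tau^2$ of $e^{\tau(D+2Z)}$ for all $P\in K$. Hence
$$
X(2\tau)=X(\tau)+\tau(D+2Z)X(\tau)+O(\tau^2\|X(\tau)\|).
$$

Together these give $X(2\tau)=X(0)+2\tau\bar F(X(0))+O(\tau^2\|X(0)\|)$, with an implied constant independent of $\tau$. Since $V$ is quadratic, (13) yields
$$
V(X(2\tau))\le\big(1-4\tau(\lambda+\delta)+O(\tau^2)\big)V(X(0))\le e^{-4\tau\lambda}V(X(0))
$$
for sufficiently small $\tau$. Fix such a $\tau$ and its schedule. The same inequality holds over every period.

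The schedule takes finitely many values, so (6) satisfies $\|\dot X\|\le\bar c\,\|X\|$ for some uniform $\bar c$. Gronwall's inequality bounds the growth over the at most two incomplete periods in $[t_0,t]$, and (12) follows. $\square$

The second main result removes all prior information about the instance.

**Theorem 2.** Let $\psi:[0,\infty)\to(0,\infty)$ be nondecreasing and unbounded. There is a schedule with $\|\sigma(t)\|\le\psi(t)$, depending only on $\psi$, the partition and the dimensions $q,p_1,\dots,p_m$, with the following property. For every graph, game and plant satisfying Assumptions 1–3, and every $\lambda\in(0,\lambda^*)$, there is a constant $M$ such that along all solutions of (4), (5) the limits $\xi(\infty),u(\infty)$ exist and
$$
\|x(t)-x^*\|+\|X(t)\|+\|\xi(t)-\xi(\infty)\|+\|u(t)-u(\infty)\|\le Me^{-\lambda t}\|X(0)\|. \tag{14}
$$
The constant $M$ depends on the instance and on $\lambda$, but not on the initial state or on $d,d_0$.

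*Proof:*

*Step 1: Construction of the schedule.*

Let $K_1\subset K_2\subset\cdots$ be nonempty compact sets with union $\mathcal P$. For $P\in K_l$ define
$$
\lambda_l(P)=\frac l{l+1}\,\inf_{P'}\Big(\min\{\lambda^*(P'),l\}+l\|P-P'\|\Big),
$$
where $P'$ ranges over the elements of $K_l$ with the same order as $P$. This function is continuous. It is positive, because $\lambda^*$ is positive and lower semicontinuous on the compact set $K_l$. Taking $P'=P$ shows that $\lambda_l(P)<\lambda^*(P)$.

If $0<a<\lambda^*(P)$, then $\lambda^*>a$ on a ball of some radius $\epsilon$ about $P$. The infimum is then at least $\min\{a,l,l\epsilon\}$. Hence $\lambda_l(P)\to\lambda^*(P)$ for every $P\in\mathcal P$.

Apply Theorem 1 to $K_l$, $\lambda_l$, $\omega=1/l$ and $\theta=l$. Let $\sigma_l$ and $M_l$ be the resulting schedule and constant, and put $s_l=\sup_t\|\sigma_l(t)\|$. Choose times $0<t_1<t_2<\cdots$ tending to infinity such that
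$$
\psi(t_l)\ge s_l,\qquad (1+s_l)M_1\cdots M_l\le e^{t_l/l}. \tag{15}
$$
Set $\sigma=0$ on $[0,t_1)$ and $\sigma=\sigma_l$ on $[t_l,t_{l+1})$. Then $\|\sigma\|\le\psi$.

*Step 2: Convergence on a given instance.*

Fix an instance and $\lambda<\lambda'<\lambda^*(P)$. Choose $l_0\ge1/(\lambda'-\lambda)$ so large that, for all $l\ge l_0$, we have $P\in K_l$ and $\lambda_l(P)\ge\lambda'$, and the game satisfies Assumption 2 with constants $1/l$ and $l$.

The definition of $X$ does not involve the schedule, so (12) can be applied stage by stage. With (15), this gives for $t\in[t_l,t_{l+1})$ and $l\ge l_0$
$$
(1+\|\sigma(t)\|)\|X(t)\|\le e^{t/l}e^{-\lambda'(t-t_{l_0})}\|X(t_{l_0})\|\le e^{\lambda't_{l_0}}e^{-\lambda t}\|X(t_{l_0})\| .
$$
On $[0,t_{l_0}]$, Gronwall's inequality bounds $\|X(t)\|$ by a multiple of $\|X(0)\|$. Thus, for some constant $M'$,
$$
(1+\|\sigma(t)\|)\|X(t)\|\le M'e^{-\lambda t}\|X(0)\|,\qquad t\ge0 .
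$$
Finally, $x-x^*=e+\Gamma W$ and $\|\dot\xi\|+\|\dot u\|\le(1+\|\sigma\|)\|X\|$. Integrating over $[t,\infty)$ gives (14). $\square$

**Remark 2.** By Proposition 1, Assumption 3 cannot be weakened and $\lambda^*$ cannot be replaced by a larger number. The supremal convergence rate of the state is therefore the same for the model-free distributed algorithm (5) as for centralized controllers that know the model.

**Remark 3.** In the setting of [5], $\lambda^*=\infty$ and $S$ is square. Theorem 1 then gives a uniformly globally exponentially stable equilibrium at any prescribed rate, without measuring derivatives. Theorem 2 gives convergence faster than every exponential, without knowledge of $n$, $\omega$, $\theta$ or the graph.

A high-gain scaling, of the kind used in [5], extends Theorem 1 to the nonlinear and physically coupled players
$$
x^{(n)}=B_0u+\varphi(x,\dot x,\dots,x^{(n-1)}),\qquad x,u\in\mathbb R^{mq}. \tag{16}
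$$

**Corollary 1.** Fix $n\geq1$, positive numbers $\lambda,\omega,\theta,L_\varphi$, a compact set of invertible matrices $B_0$, and a compact set of strongly connected weighted digraphs. There is a periodic schedule under which (16), (5) has a globally exponentially stable equilibrium with $x=x^*$ and rate $\lambda$. This holds uniformly over both compact sets, all $L_\varphi$-Lipschitz maps $\varphi$, and all games with constants $\omega,\theta$.

*Proof:* Apply Theorem 1 with rate $2$ to the linear family $\varphi=0$, and let $\sigma$ be its schedule. In the coordinates $y=\mathrm{col}(x-x^*,\dot x,\dots,x^{(n-1)},u,\eta,W)$, the closed loop $\dot y=F_0(t,y)$ is uniformly Lipschitz. By Lemma 2, it satisfies $\|y(t)\|\le M'e^{-2(t-t_0)}\|y(t_0)\|$.

Choose $T$ with $M'e^{-2T}\le e^{-T}/2$. By Gronwall's inequality, there is $\delta_0>0$ such that every trajectory with $\|\dot y-F_0(t,y)\|\le\delta_0\|y\|$ satisfies $\|y(t_0+T)\|\le e^{-T}\|y(t_0)\|$. Such trajectories decay uniformly at rate $1$.

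For $\epsilon\in(0,1]$, apply to (16) the schedule $\epsilon^{-1}\sigma(t/\epsilon)$, with each $b_i$ multiplied further by $\epsilon^{-n}$. Put $\varphi^*=\varphi(x^*,0,\dots,0)$ and $u^*=-B_0^{-1}\varphi^*$. Use the time $t/\epsilon$, and in $y$ replace $x^{(l)}$ by $\epsilon^lx^{(l)}$ and $u$ by $\epsilon^n(u-u^*)$. The closed loop becomes $\dot y=F_0$ plus the term $\epsilon^n(\varphi-\varphi^*)$ in one block. This term has norm at most $\epsilon L_\varphi\|y\|$. It suffices to take $\epsilon\le\min\{1,\delta_0/L_\varphi,1/\lambda\}$. $\square$

## IV. Examples

The examples are analytical. In the first two, the game and the graph are arbitrary subject to Assumptions 1 and 2.

**Example 1 (unknown orders, zeros and signs).** Let each player be a minimal realization of an unknown strictly proper scalar transfer function that does not vanish at $s=0$. Then Assumption 3 holds with $\lambda^*=\infty$. The same schedule from Theorem 2 serves the players $1/s^4$ simulated in [5], and any mixture of these with $-1/s^7$ or $(1-s)/(s^3(s-2))$.

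The case $\dot x_1=bu_1$ shows how an unknown sign is removed. In the coordinates $(\zeta_1,e_1)$, the space $\mathfrak v$ contains $v=\mathrm{col}(0,b)$, and $\mathfrak c$ contains $c=[0\ \ 1]$. The double bracket in Lemma 6 produces $N_vv=\mathrm{col}(0,2b^2)$, whose direction does not depend on $b$.

**Example 2 (physical coupling).** Take two players with $x_1=\xi_1$, $x_2=\xi_2$ and
$$
\dot\xi_1=\xi_1+\xi_3+h_1u_2,\qquad \dot\xi_2=\xi_2+h_2u_1,\qquad \dot\xi_3=-a\xi_3,
$$
where $a>0$ and $h_1,h_2\ne0$ are unknown. Each player's input acts only on the other player's decision. The matrix $S$ is invertible and the only hidden mode is $-a$. Theorem 2 gives every rate below $a$, and no controller makes the state converge at a rate above $a$.

**Example 3 (limits of simpler designs).** Consider a scalar player $x^{(n)}=\pm u$ that must follow a constant reference $r$.

1. The state $\eta_i$ cannot simply be dropped from the tracking law. Under any memoryless law $\dot u=k(t)(x-r)$, the closed-loop matrix has trace zero. The flow preserves volume, so not all errors tend to zero.
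2. Time-invariant linear tracking laws are weaker. A proper compensator of order $k$ gives a characteristic polynomial $s^np(s)\pm p_0(s)$, with $p$ monic of degree $k$ and $\deg p_0\le k$. If $k<n-1$, the coefficient of $s^{n-1}$ vanishes, so the polynomial is not Hurwitz. For any $k$, the constant term cannot be positive for both signs.

Finally, Theorem 2 fails for every bounded schedule. Take $f_i=\|x_i\|^2/2$ and $\dot x_i=ax_i+u_i$. The closed loop is linear, and its trace differs from $mqa$ by a bounded quantity independent of $a$. For large $a$, the determinant of its transition matrix tends to infinity.

## V. Conclusions

For strongly monotone multi-cluster games with Lipschitz gradients on fixed strongly connected digraphs, we have extended exponential Nash equilibrium seeking from known integrator chains to all linear players of the form (4) for which the problem is solvable. One scalar stabilizing state per player suffices, whatever the order of the players. Periodic gains give uniform global exponential stability under compact uncertainty. Slowly growing gains give every rate below the centralized limit without prior bounds. Estimates of the gains and transients, unsynchronized clocks and switching networks remain open for this algorithm.
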